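\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\well}{\mathrm{well}}
\newcommand{\wall}{\mathrm{wall}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A free energy barrier around the stable poor solution of Gaussian CDMA for every smooth chip-wise energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the replica equation of code-division multiple access (CDMA) has several solutions, local search is seen to stall near the poorest one. We ask whether another energy function would remove this trap. We assume Gaussian spreading codes, positive noise and linear stability of the poorest solution, a condition that holds up to its spinodal. We prove that every energy depending smoothly, chip by chip, on a bounded number of re-encoded trial signals has a free energy well with a wall of extensive height, at any fixed positive temperature. No state in the well improves appreciably on the poor solution. Hence randomly started simulated tempering, with local steps and the standard weights, cannot improve on it for an exponentially long time along any uniformly smooth path of such energies. Local annealing can do so in that time only by dissipating extensive work. For the fixed-temperature Gibbs sampler, started at random or from the conventional demodulator, we prove the corresponding performance bound for any fixed number of updates per spin.
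\end{abstract}

\section{Introduction}

In a CDMA system many users transmit at once, each with a private spreading code, and the receiver has to separate their bits from a single noisy sum \cite{Verdu}. For large systems the performance of the optimal receiver is governed by a scalar fixed point equation. It was found with the replica method \cite{Tanaka,GuoVerdu} and has since been justified rigorously \cite{Reeves,Barbier}. At high load this equation can have both a good and a poor stable solution. Approximate message passing (AMP) converges to the poor one \cite{Kabashima,BM}, even in the so-called hard phase where the optimal receiver attains the good one.

Hatchett and Okada \cite{HO} studied what this coexistence means for local search. They took the Gibbs sampler as a representative algorithm and approximated its flow by dynamical replica theory. In their example, both a random initial state (RIS) and the output of the conventional demodulator (CD) are drawn towards the poor solution. This raises the question of whether the trap belongs to the detection problem or only to the representative. A designer may change the temperature, replace the squared error by another loss, soften the spins, couple several replicas, add fields computed by message passing, and deform all of these during the run. Can some such choice open a route to the good solution that crosses no barrier?

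In other planted problems the choice matters a great deal. The Metropolis process and simulated tempering fail to find even very large planted cliques \cite{CMZ}, whereas local search on a relaxed energy succeeds at the conjectured algorithmic scale \cite{GJX}. Coupling replicas improves simulated annealing numerically \cite{Angelini}, and annealing combined with averaging reaches the algorithmic threshold of tensor PCA \cite{Das}. A barrier for one energy therefore says little about another. The rigorous barriers that we know of concern a fixed energy, usually the log-likelihood, over some range of temperatures. Examples are the results for sparse regression \cite{GZ,CSZ}, sparse PCA \cite{BWZ} and Gaussian additive models \cite{FPcrit}, which are closely related to the potential of Franz and Parisi \cite{FP}. Results that reach the exact AMP threshold for a whole class of methods are available for convex penalties \cite{CM} and for first order methods run for a bounded number of steps \cite{CMW}. These do not address non-convex landscapes explored for a long time.

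In the present paper we show that, within a wide class of smooth energies, there is no barrier-free route. We take Gaussian spreading codes and positive noise, and assume that the poor solution is linearly stable. Theorem~\ref{th:barrier} gives, for every energy in the class, a set of states that perform essentially no better than the poor solution and whose boundary has exponentially small relative weight. The energy may be glassy, and we need neither replica symmetry nor a formula for its free energy. Theorem~\ref{th:dyn} deduces exponential lower bounds, from a random start, for simulated tempering and for annealing with small dissipation. Theorem~\ref{th:gibbs} treats the sampler of \cite{HO} from the RIS and CD states, for bounded times. We do not prove an exponential bound for that sampler from those two states.

The argument has three steps. We first condition on a long run of AMP, a device taken from Bolthausen \cite{Bolthausen} and Ding and Sun \cite{DingSun}. What remains of the spreading matrix is then a negatively spiked Gaussian matrix, as in \cite{BKW}, whose spike is the part of the signal that AMP has missed. Next we replace this part by a Gaussian vector of the same covariance. In the resulting model no procedure at all can correlate with the spike, so every energy has a barrier. That Gaussian spikes cannot be found below the spectral threshold is a known phenomenon \cite{Perry}, and we prove the tail bound that we need. Finally we show that states with overlap of order $\delta$ with the spike feel it only as a weak random field. A Lindeberg argument \cite{Chatterjee} then shows that the two models differ there by $o(\delta^2)$ in free energy per user, while the barrier is of order $\delta^2$.

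\section{Model definitions and order parameters}

There are $N$ users and $p$ chips, with $p/N\to\alpha\in(0,\infty)$. The received signal is
\begin{equation}
y=A\sigma^0+\sqrt{\Delta}\,w,\qquad \Delta=1/\beta_s>0 .
\end{equation}
The $p\times N$ spreading matrix $A$ has independent $\mathcal N(0,1/N)$ entries and $w$ is standard Gaussian. The symbols $\sigma^0_i$ are independent, with a centred law $\mathsf P$ on $[-1,1]$ of variance $\chi_0>0$. The three objects $A$, $w$, $\sigma^0$ are independent. Binary signalling, the case of \cite{HO}, has $\mathsf P$ uniform on $\{-1,1\}$.

We write $|v|$ for the Euclidean norm, and $\bra u,v\ket=u\cdot v/N$ and $\|v\|=|v|/\sqrt N$ for arrays of any shape. An event holds with high probability (whp) if its probability tends to one as $N\to\infty$.

\subsection{The poor solution}

Let $U(\gamma)=\gamma\sigma+\mathsf b(\gamma)$, where $\sigma\sim\mathsf P$ and $\mathsf b$ is an independent Brownian motion. Given $U(\gamma)=u$, the law of $\sigma$ is proportional to $\rme^{u\sigma-\gamma\sigma^2/2}\mathsf P(\rmd\sigma)$. Call its mean $\eta(u,\gamma)$. Its variance is $\eta'=\partial_u\eta\in(0,1]$. The scalar error $\cE(\gamma)=\E\,\eta'(U(\gamma),\gamma)$ satisfies $\cE'=-\E\,\eta'^2<0$. The replica equation is
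\begin{equation}\label{eq:tanaka}
\gamma=\frac{\alpha}{\Delta+\cE(\gamma)} .
\end{equation}
The \emph{poor solution} is its smallest root $\gamma_-$. We put $\chi=\cE(\gamma_-)$ and $S=-\cE'(\gamma_-)$. For binary signalling, hard decisions at this solution have overlap $M_-=\mathrm{Erf}(\sqrt{\gamma_-/2})$ with the signal. The poor solution is \emph{stable} if
\begin{equation}\label{eq:stable}
\gamma_-^2S<\alpha .
\end{equation}
The ratio $\gamma_-^2S/\alpha$ is the slope of the right side of (\ref{eq:tanaka}) at its first fixed point, so it never exceeds one. It equals one only at a spinodal, where $\Delta$ is a critical value of $\alpha/\gamma-\cE(\gamma)$. Thus (\ref{eq:stable}) holds, at every load, for almost every noise level.

The AMP detector starts from $x^0=0$, $r^{-1}=0$ and iterates
\begin{equation}\label{eq:amp}
r^j=\frac{y-Ax^j+\chi_jr^{j-1}}{\Delta+\chi_j},\qquad
u^{j+1}=A^Tr^j+\gamma_jx^j,\qquad x^{j+1}=\eta(u^{j+1},\gamma_j),
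\end{equation}
where $\gamma_j=\alpha/(\Delta+\chi_j)$ and $\chi_{j+1}=\cE(\gamma_j)$. The sequences $\gamma_j\uparrow\gamma_-$ and $\chi_j\downarrow\chi$ are strictly monotone. Let $\cF_k$ be generated by $y$, by $Ax^j$ and $A^Tr^j$ for $j<k$, and by any auxiliary randomness independent of the channel. For a large fixed $k$ we write
\[
\cF=\cF_k,\qquad m=x^k,\qquad e=\sigma^0-m,
\]
and call $e$ the \emph{hidden part} of the signal.

\subsection{Admissible energies}

Fix $L<\infty$ and an integer $R\ge1$. Let $\Omega$ be a finite set of states, of any size. A state $\omega$ carries $R$ trial signals $s^1(\omega),\dots,s^R(\omega)\in[-1,1]^N$, which form the columns of a matrix $s(\omega)$. An energy is \emph{admissible} if
\begin{equation}\label{eq:H}
H(\omega)=V(\omega)+\sum_{\mu=1}^p\psi_\mu\big(\omega,(As(\omega))_\mu\big),
\end{equation}
where $\Omega,s,V,\psi$ are $\cF$-measurable and the following bounds hold for every $\omega$. The functions $\psi_\mu(\omega,\cdot)$ on $\mathbb R^R$ are $C^3$, their second and third derivatives are bounded by $L$, and $\sum_\mu|\nabla\psi_\mu(\omega,0)|^2\le L^2(N+|y|^2)$. The real function $V$ is unrestricted. The temperature is absorbed into $H$. We write $Z(\Omega')=\sum_{\omega\in\Omega'}\rme^{-H(\omega)}$ and $\pi=Z(\cdot)/Z(\Omega)$.

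The energy $\beta|y-A\sigma|^2/2$ of \cite{HO} is admissible for every fixed $\beta$. So are smooth non-convex losses, soft spins on any grid, arbitrary penalties or couplings between $R$ replicas, and arbitrary fields computed from $k$ steps of AMP.

Let $g(\omega)$ be the $p\times R$ matrix with rows $\nabla\psi_\mu(\omega,(As)_\mu)$ and columns $g^l$. The vector $A^Tg^l$ is, up to sign, the field that the chips exert on $s^l$. Our order parameters are the overlaps of the trial signals and of these fields with the hidden part:
\begin{equation}\label{eq:rho}
\rho=(\rho',\rho'')\in\mathbb R^{2R},\qquad \rho'_l=\bra s^l,e\ket,\qquad\rho''_l=\bra A^Tg^l,e\ket .
\end{equation}
For $\delta>0$ define
\[
\well=\{\omega:|\rho|<\delta\},\qquad \wall=\{\omega:\delta\le|\rho|\le2\delta\}.
\]

\begin{theorem}\label{th:barrier}
Assume (\ref{eq:stable}) and fix $L,R$. There are $c_1,\delta_0>0$ such that for every $\delta\in(0,\delta_0]$ there are $c_2>0$ and $k_0$ with the following property. Fix $k\ge k_0$ and take any family of at most $\rme^{c_2N}$ admissible energies. Then whp every member of the family has a non-empty well and satisfies
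\begin{equation}\label{eq:barrier}
Z(\wall)\le\rme^{-c_1\delta^2N}Z(\well).
\end{equation}
Moreover, whp every convex combination $\hat x$ of trial signals of states in the wells satisfies
\begin{equation}\label{eq:perf}
\|\hat x-\sigma^0\|^2\ge\chi-3\delta,\quad\mbox{and for binary signalling}\quad\bra\hat x,\sigma^0\ket\le M_-+2\delta .
\end{equation}
\end{theorem}

In the hard phase the optimal mean square error is strictly below $\chi$ \cite{Reeves,Barbier}. For small $\delta$, optimal performance then requires states outside the well.

Below, $C$ and $c$ are positive constants that depend only on $\alpha,\Delta,\mathsf P,L,R$. In particular they do not depend on $k$ or $\delta$. We take $\delta$ small, then $k$ large, then $N$ large. A term $o(1)$ vanishes as $N\to\infty$. A term $o(\delta^j)$, divided by $\delta^j$, vanishes as $\delta\to0$ with this order of choices, uniformly in the energy and the state.

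\section{Conditioning on the poor solution}

We quote the state evolution theorem \cite{BM,BMN} in the following form. For fixed $k$, the empirical law of $(\sigma_i^0,u_i^1,\dots,u_i^k)$ converges in probability, in quadratic Wasserstein distance, to the law of $(\sigma,U(\gamma_0),\dots,U(\gamma_{k-1}))$, and $\bra r^j,r^l\ket\to\gamma_{\min(j,l)}$. The Brownian form of the covariance follows from the general recursion by induction, since $\bra\sigma^0-x^j,\sigma^0-x^l\ket\to\chi_{\max(j,l)}$.

Let $X=\mathrm{span}(x^1,\dots,x^{k-1})$ and $G=\mathrm{span}(r^0,\dots,r^{k-1})$. Denote the orthogonal projections on them by $P_X,P_G$, and put $v^\circ=P_X^\perp v$ and $p'=p-\dim G$. By (\ref{eq:amp}) we have $y\in G$ and $AX\subset G$. Therefore
\[
A=\bar A+B,\qquad\bar A=P_GA,\qquad B=P_G^\perp AP_X^\perp ,
\]
where $\bar A$ is $\cF$-measurable and has rank at most $k$.

We need three consequences of state evolution. First, $\bra x^j,x^l\ket\to\chi_0-\chi_{\min(j,l)}$. By strict monotonicity, the limiting Gram matrices of the vectors spanning $X$ and $G$ are invertible. Second, $U(\gamma_{k-1})$ is sufficient for $\sigma$ given the earlier values of $U$. Hence $e$ is asymptotically orthogonal to $u^j$ and $x^j$ for $j\le k$, and so to $A^Tr^j$ for $j<k$. It follows that, in probability,
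\begin{equation}\label{eq:orth}
\|\bar Ae\|\to0,\qquad\|P_Xe\|\to0,\qquad\|e\|^2\to\chi_k ,
\end{equation}
and that $\|m^\circ\|^2\le\|x^k-x^{k-1}\|^2\to\chi_{k-1}-\chi_k$. Third, whp
\begin{equation}\label{eq:L4}
\frac1N\sum_if_i^4\le C\|f\|^4\qquad\mbox{for all }f\in X .
\end{equation}
Indeed, $\eta(U(\gamma),\gamma)$ is a continuous martingale that starts at zero and has quadratic variation $\eta'^2\rmd\gamma$. A linear combination of its values is the stochastic integral of a deterministic step function $a$ on $[0,\gamma_-]$. Its second moment is at least $\chi^2\int a^2$, and by Burkholder's inequality its fourth moment is at most $C(\int a^2)^2$. Invertibility of the Gram matrix makes the convergence uniform over unit vectors of $X$, which gives (\ref{eq:L4}).

Let $\tilde A$ be a copy of $A$ independent of everything else, and set
\[
\tilde W=P_G^\perp\tilde A,\qquad W=\tilde WP_X^\perp,\qquad A_0=\bar A+W .
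\]
Write $\mathbb W$ for the law of $W$ given $\cF$. For a vector $v$ define
\begin{equation}\label{eq:B}
B(v)=W\Big[I-(1-\theta_v)\frac{v^\circ v^{\circ T}}{|v^\circ|^2}\Big],\qquad\theta_v=\Big(\frac{\Delta}{\Delta+\|v^\circ\|^2}\Big)^{1/2},
\end{equation}
with $B(v)=W$ if $v^\circ=0$. This multiplies the Gaussian vector $Wv$ by $\theta_v$ and leaves the rest of $W$ unchanged. So the law of $B(v)$ has density
\begin{equation}\label{eq:dens}
(1+\|v^\circ\|^2/\Delta)^{p'/2}\exp(-|Bv|^2/2\Delta)
\end{equation}
with respect to $\mathbb W$. Let $\nu$ be the product measure proportional to $\exp(u^k\cdot\sigma-\gamma_{k-1}|\sigma|^2/2)\mathsf P^{\otimes N}(\rmd\sigma)$. It has mean $m$ and covariance $D=\mathrm{diag}\,\eta'(u^k,\gamma_{k-1})$.

\begin{lemma}\label{lem:cond}
Given $\cF$ and $\sigma^0$, the matrix $B$ has the law of $B(\sigma^0)$. Moreover, whp $\sigma^0$ lies in an $\cF$-measurable set on which its conditional law given $\cF$ has density at most $\rme^{o(N)}$ with respect to $\nu$.
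\end{lemma}

\begin{proof}
For fixed $y$, AMP makes a sequence of adaptive linear observations of $A$. Under the Gaussian law of $A$ alone, the unobserved block $B$ therefore has conditional law $\mathbb W$ \cite{BM}. The joint law of $(\sigma^0,A,y)$ carries the further factor $\exp(-|y-A\sigma^0|^2/2\Delta)$. Since $y-\bar A\sigma\in G$ and $B\sigma\in G^\perp$, the law of $(\sigma^0,B)$ given $\cF$ is proportional to
\[
\exp\Big(-\frac{|y-\bar A\sigma|^2+|B\sigma|^2}{2\Delta}\Big)\,\mathsf P^{\otimes N}(\rmd\sigma)\,\mathbb W(\rmd B).
\]
Comparison with (\ref{eq:dens}) proves the first claim. It also shows that the conditional density of $\sigma^0$ with respect to $\mathsf P^{\otimes N}$ is proportional to
\[
\exp(-|y-\bar A\sigma|^2/2\Delta)\,(\Delta+\|\sigma\|^2-\|P_X\sigma\|^2)^{-p'/2}.
\]

Consider the set of $\sigma$ for which $\|\bar A(\sigma-m)\|$, $\|P_X(\sigma-m)\|$, $|\bra u^k,\sigma-m\ket|$ and $|\|\sigma\|^2-\chi_0|$ are all at most $\epsilon$. Its probability tends to one under the true law, by state evolution and (\ref{eq:orth}). The same holds under $\nu$, by Chebyshev's inequality. On this set the logarithms of both densities vary by at most $C\epsilon N$, so their ratio there is at most $2\rme^{C\epsilon N}$. Now let $\epsilon$ tend to zero slowly.
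\end{proof}

We shall compare three models. They share $\cF$, hence the functions in (\ref{eq:H}), and they share the matrix $\tilde W$. In each of them $e$ is independent of $\tilde W$ given $\cF$.
\begin{itemize}
\item In the \emph{true model}, $e=\sigma^0-m$ and $A=\bar A+B(\sigma^0)$.
\item The \emph{product model} is the same, except that $\sigma^0$ is drawn from $\nu$.
\item In the \emph{Gaussian model}, $e=\zeta\sim\mathcal N(0,D)$ and $A=\bar A+B(\zeta)$.
\end{itemize}
In each model $H$, $g$ and $\rho$ are computed from that model's $A$ and $e$. In the last two, the coordinates of $e$ are independent and centred, with the same variances $D_i$.

Put $\theta=\sqrt{\Delta/(\Delta+\chi)}$ and $\lambda=(1-\theta)/\chi$. Let $\cG$ be the event that (\ref{eq:L4}) holds, that (\ref{eq:orth}) holds at some fixed slow rate, and that
\begin{gather}
\|\bar A\|_\op+\|\tilde W\|_\op+\|y\|+\frac1N\sum_\mu|(We)_\mu|^3\le C,\qquad
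\frac1N\sum_ie_i^2\,\one\{|e_i|>\log(1/\delta)\}\le\delta^4,\label{eq:G1}\\
\Big\|A-A_0+\frac\lambda NWee^T\Big\|_\op\le\delta^3,\qquad\|Ae-\theta We\|\le\delta^3 .\label{eq:G2}
\end{gather}
For large $k$ this event holds whp in the true model and in the Gaussian model. For $\zeta$, (\ref{eq:orth}) follows from Chebyshev's inequality. The bounds (\ref{eq:G1}) follow from the usual bound on the norm of a Gaussian matrix and the law of large numbers. Here we use that, given $e$, the vector $We$ is an isotropic Gaussian vector with a component of bounded dimension removed. Finally (\ref{eq:G2}) follows from (\ref{eq:orth}) and (\ref{eq:B}), because $\|m^\circ\|$ and $\chi_k-\chi$ can be made as small as we wish by increasing $k$.

The event $\cG$ does not involve the energy. We shall add to it further conditions which also hold whp and do not involve the energy. In the product and Gaussian models, we call an event \emph{negligible} if its intersection with $\cG$ has probability at most $\rme^{-c(\delta)N}$ given $\cF$, where $c(\delta)>0$ is the same for all admissible energies.

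\section{The Gaussian model}

Here we show that a Gaussian hidden part cannot be estimated by any method. By (\ref{eq:dens}), the density of $\zeta$ given $\cF$ and $B$ is proportional to
\begin{equation}\label{eq:post}
\exp\Big(-\frac12\zeta\cdot K\zeta-N\,d(\|\zeta^\circ\|^2)\Big),\qquad
K=D^{-1}+\frac{B^TB}{\Delta}-\frac{p'}{N(\Delta+\chi_k)}P_X^\perp ,
\end{equation}
where
\[
d(t)=\frac{p'}{2N}\Big[\frac{t-\chi_k}{\Delta+\chi_k}-\log\frac{\Delta+t}{\Delta+\chi_k}\Big],\qquad0\le d(t)\le C(t-\chi_k)^2\quad(t\ge0).
\]
The next lemma is the only place where stability is used. It is proved in appendix~\ref{app:K}.

\begin{lemma}\label{lem:K}
Under (\ref{eq:stable}) there is $\kappa>0$ such that, for every sufficiently large fixed $k$, $K\succeq\kappa I$ whp in the Gaussian model.
\end{lemma}

In the Gaussian model we include $K\succeq\kappa I$ in $\cG$.

\begin{lemma}\label{lem:tail}
In the Gaussian model, let $v$ be a random vector that is conditionally independent of $\zeta$ given $\cF$ and $B$. For every fixed $t\in(0,1]$ and large $N$,
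\[
\Pr\big(\bra v,\zeta\ket\ge t,\ \|v\|\le1,\ \cG\mid\cF\big)\le\rme^{-ct^2N}.
\]
\end{lemma}

\begin{proof}
Condition on $\cF$, $B$ and $v$, with $K\succeq\kappa I$ and $\|v\|\le1$. For fixed $h\in(0,1)$ translate $\zeta$ to $\zeta-hK^{-1}v$. On the event in question, the quadratic term in the exponent of (\ref{eq:post}) increases by at least $N(ht-h^2/2\kappa)$. On $\cG$ we have $\|\zeta^\circ\|^2=\chi_k+o(1)$, so after the translation $d\le Ch^2$, while before it $d\ge0$. The density thus increases by a factor of at least $\exp[N(ht-Ch^2)]$. The translated set has probability at most one. Taking $h=t/2C$ proves the lemma.
\end{proof}

Draw $\omega$ from the Gibbs measure of an admissible energy. The vectors $s^l$ and $A^Tg^l$ are then conditionally independent of $\zeta$ given $\cF$ and $B$, and have norm at most $C$ on $\cG$. Apply lemma~\ref{lem:tail} to multiples of these vectors and then use Markov's inequality. We obtain a constant $c_0>0$, independent of $\delta$, such that outside a negligible event
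\begin{equation}\label{eq:gauss}
\pi(|\rho|\ge\delta/3)\le\rme^{-c_0\delta^2N},\qquad\pi(|\rho'|\ge\delta^3)\le\tfrac12\qquad\mbox{(Gaussian model)}.
\end{equation}

\section{Derivation of the barrier}

In the true model (\ref{eq:gauss}) can fail, since the good solution may carry almost all the weight. We show that it survives locally. Fix an admissible energy, and let $H_0$, $g_0$, $\pi_0$ and $Z_0=\sum_\omega\rme^{-H_0(\omega)}$ be computed with $A_0$ in place of $A$. They are functions of $\cF$ and $\tilde W$ only. In this section we work in the product and Gaussian models, until the final transfer to the true one.

\subsection{Expansion of the energy}

Define
\[
v^l=\tilde W^Tg_0^l,\qquad z_l=\bra v^l,e\ket,\qquad
\Gamma=\frac1N\sum_\mu(We)_\mu^2\,\nabla^2\psi_\mu\big(\omega,(A_0s)_\mu\big).
\]
On $\cG$ the quantities $\|v^l\|$, $z$ and $\Gamma$ are bounded by $C$, and $\bra g_0^l,We\ket=z_l+o(1)$. By (\ref{eq:G2}), $As^l$ differs from $A_0s^l-\lambda\rho_l'We$ by a vector of norm at most $\delta^3$. Such an error changes $H/N$ and $g$ by $O(\delta^3)$. Taylor's theorem and the third moment bound in (\ref{eq:G1}) therefore give, for every $\omega$,
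\begin{align}
(H-H_0)/N&=-\lambda\,\rho'\cdot z+\tfrac12\lambda^2\rho'\cdot\Gamma\rho'+O(|\rho'|^3+\delta^3),\label{eq:exp1}\\
\rho''&=\theta(z-\lambda\Gamma\rho')+O(|\rho'|^2+\delta^3).\label{eq:exp2}
\end{align}
For the second line we wrote $\rho_l''=\bra g^l,Ae\ket$ and used the second bound in (\ref{eq:G2}). Since $\theta>0$, (\ref{eq:exp2}) shows that $|z|\le C\delta$ on the wall. Hence
\begin{equation}\label{eq:crude}
|H-H_0|\le C(|\rho'|+\delta^3)N\ \mbox{ everywhere},\qquad|H-H_0|\le C\delta^2N\ \mbox{ on the wall}.
\end{equation}
The first of these bounds and (\ref{eq:gauss}) show that in the Gaussian model, on $\cG$ and outside a negligible event, $Z(\Omega)\le2Z_0\rme^{C\delta^3N}$. Therefore
\begin{equation}\label{eq:gauss2}
Z(|\rho|\ge\delta/3)\le Z_0\exp[-c_0\delta^2N+o(\delta^2)N]\qquad\mbox{(Gaussian model)}.
\end{equation}

A few very large entries of $v^l$ could distinguish a discrete $e$ from a Gaussian one. The next lemma, proved in appendix~\ref{app:fields}, shows that this is rare.

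\begin{lemma}\label{lem:fields}
Call $\omega$ heavy if $N^{-1}\sum_i|v_i^l|\,\one\{|v_i^l|>\delta^{-4/5}\}>C\delta^{6/5}$ for some $l$. If $C$ is large enough, then outside a negligible event the heavy states have $\pi_0$-probability at most $\rme^{-\delta N}$.
\end{lemma}

Let $\bar v^l$ be $v^l$ with its entries of modulus above $\delta^{-4/5}$ set to zero, and let $\bar z_l=\bra\bar v^l,e\ket$. If $\omega$ is not heavy, then (\ref{eq:G1}) gives
\[
|z_l-\bar z_l|\le C\delta^{6/5}\log(1/\delta)+C\delta^2=o(\delta).
\]

Let $\bar\Gamma(\omega)$ be the mean of $\Gamma$ over $e$. It depends on the law of $e$ only through $D$, so it is the same in the two models. Each entry of $N\Gamma$ is a quadratic form in $e$ whose matrix has operator norm at most $C$. By the Hanson--Wright inequality \cite{RV}, for each $\omega$ the probability that $|\Gamma-\bar\Gamma|>\delta^{1/2}$ is at most $C\rme^{-c\delta N}$. Call $\omega$ \emph{exceptional} if it is heavy or if $|\Gamma-\bar\Gamma|>\delta^{1/2}$. Since $\pi_0$ does not depend on $e$, Markov's inequality shows that outside a negligible event
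\begin{equation}\label{eq:exc}
\pi_0(\mbox{exceptional})\le\rme^{-c\delta N}.
\end{equation}
The exponent here is of order $\delta$, which dominates the energies of order $\delta^2$ in (\ref{eq:crude}).

Now define a linearised order parameter and a quadratic form on $\mathbb R^{2R}$ by
\[
\varrho=\big(\rho',\ \theta(\bar z-\lambda\bar\Gamma\rho')\big),\qquad
q_\omega(x',x'')=-\frac\lambda\theta\,x'\cdot x''-\frac{\lambda^2}2\,x'\cdot\bar\Gamma x' .
\]
By (\ref{eq:exp1}) and (\ref{eq:exp2}), every non-exceptional state with $\min(|\rho|,|\varrho|)\le3\delta$ satisfies
\begin{equation}\label{eq:fine}
\rho=\varrho+o(\delta),\qquad H=H_0+Nq_\omega(\varrho)+o(\delta^2)N .
\end{equation}
The form $q_\omega$ has bounded coefficients and does not depend on $e$. The vector $\varrho$ is linear in $e$:
\begin{equation}\label{eq:tau}
\varrho=\frac1N\sum_ie_i\tau_i(\omega),\qquad|\tau_i|\le C\delta^{-4/5},\qquad\sum_i|\tau_i|^2\le CN ,
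\end{equation}
with coefficients $\tau_i(\omega)\in\mathbb R^{2R}$ determined by $\cF$ and $\tilde W$.

\subsection{Exchange of the two laws}

Take a smooth function $\phi:\mathbb R^{2R}\to[0,1]$ which equals one for $3/4\le|x|\le5/2$ and vanishes unless $1/2\le|x|\le3$. Let $C_*$ bound all the $|q_\omega(x)|$ for $|x|\le3$, and put
\[
\varphi_\omega=\phi\,(c_0-q_\omega)-(1-\phi)\,C_* .
\]
Then $\varphi_\omega\le c_0-q_\omega$ for $|x|\le3$, with equality where $\phi=1$, and $\varphi_\omega\le0$ where $\phi=0$. The function $\varphi_\omega$ and its first three derivatives are bounded by $C$. We compare the two models through
\begin{equation}\label{eq:F}
F(e)=\log\sum_\omega\exp\big[-H_0(\omega)+N\delta^2\varphi_\omega(\varrho/\delta)\big].
\end{equation}
This free energy keeps the effect of the hidden part near the wall, and rewards states there by $c_0\delta^2N$. Far from the wall, and in particular at the good solution, the effect of the hidden part has been removed.

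\begin{lemma}\label{lem:lind}
Fix $\cF$ and $\tilde W$ satisfying the norm bounds in (\ref{eq:G1}). The means of $F$ in the product and Gaussian models differ by at most $C\delta^{11/5}N$. In each model, $F$ is within $\delta^3N$ of its mean except with probability $2\rme^{-c\delta^6N}$.
\end{lemma}

\begin{proof}
Let $[\,\cdot\,]_e$ be the average over $\omega$ with the weights in (\ref{eq:F}). By (\ref{eq:tau}), the derivative of the exponent with respect to $e_i$ is bounded by $C\delta|\tau_i|\le C\delta^{1/5}$. Its second and third derivatives with respect to $e_i$ are $O_\delta(1/N)$. Therefore
\[
|\partial_iF|\le C,\qquad|\partial_i^3F|\le C\delta^{11/5}\big[|\tau_i|^2\big]_e+O_\delta(1/N).
\]
The first bound gives the concentration, by the bounded differences inequality in the product model and by Gaussian concentration in the other.

For the means, take $e$ from the product model and an independent $\zeta$. Set $e(t)=\sqrt t\,e+\sqrt{1-t}\,\zeta$, so that
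\[
\frac{\rmd}{\rmd t}\E F(e(t))=\sum_i\E\big[\dot e_i(t)\,\partial_iF(e(t))\big].
\]
Expand $\partial_iF$ to first order in its $i$th argument about zero. Both terms of the expansion contribute nothing, because the coordinates are independent and $\E\dot e_i(t)=\E\dot e_i(t)e_i(t)=0$.

For the remainder, note that changing the $i$th argument by $x$ changes each normalised weight by a factor of at most $\rme^{C|x|}$. So the average of $|\tau_i|^2$ at an intermediate point is at most $\rme^{C|e_i(t)|}$ times its value when the $i$th argument is zero. That value is independent of $(e_i,\zeta_i)$. By the same comparison, its expectation is at most $C\,\E[|\tau_i|^2]_{e(t)}$. The variables $e_i,\zeta_i$ have uniformly bounded exponential moments, and so
\[
\Big|\frac{\rmd}{\rmd t}\E F(e(t))\Big|\le\frac{C}{\sqrt{t(1-t)}}\Big(\delta^{11/5}\,\E\Big[\sum_i|\tau_i|^2\Big]_{e(t)}+O_\delta(1)\Big).
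\]
Use (\ref{eq:tau}) and integrate over $t$.
\end{proof}

\subsection{Proof of theorem \ref{th:barrier}}

We start in the Gaussian model and split the sum in (\ref{eq:F}) into three parts. States with $\phi(\varrho/\delta)=0$ contribute at most $Z_0$. Exceptional states contribute at most $Z_0\rme^{-c\delta N+C\delta^2N}$, by (\ref{eq:exc}). By (\ref{eq:fine}), the remaining states have $|\rho|\ge\delta/3$ and contribute at most
\[
\exp[c_0\delta^2N+o(\delta^2)N]\,Z(|\rho|\ge\delta/3).
\]
With (\ref{eq:gauss2}) we conclude that, on $\cG$ and outside a negligible event,
\begin{equation}\label{eq:Fbound}
F\le\log Z_0+o(\delta^2)N .
\end{equation}

We next pass to the product model. Whp $(\cF,\tilde W)$ is such that the Gaussian event $\cG$ has conditional probability at least $3/4$. Add this requirement to the event $\cG$ of the true and product models. By Markov's inequality, outside a negligible set of $\tilde W$ the bound (\ref{eq:Fbound}) then holds with probability at least $1/2$ over $\zeta$. By the concentration in lemma~\ref{lem:lind}, the same bound holds for the Gaussian mean of $F$. By the same lemma it holds for the product mean, and so for $F$ itself in the product model, outside a negligible event.

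In the product model, a non-exceptional state of the wall has $\phi(\varrho/\delta)=1$, by (\ref{eq:fine}). Its term in (\ref{eq:F}) therefore equals $\exp[-H+c_0\delta^2N+o(\delta^2)N]$. The exceptional states of the wall are controlled by (\ref{eq:crude}) and (\ref{eq:exc}). Thus
\begin{equation}\label{eq:upper}
Z(\wall)\le Z_0\exp[-c_0\delta^2N+o(\delta^2)N]+Z_0\exp[-c\delta N+C\delta^2N].
\end{equation}

For the well, apply Hoeffding's inequality to $\rho'$ and $z$ at fixed $\omega$, and then Markov's inequality. Outside a negligible event, the states with $|\rho'|+|z|\le\delta^3$ have $\pi_0$-probability at least $1/2$. By (\ref{eq:exp2}) they lie in the well, and (\ref{eq:crude}) gives
\begin{equation}\label{eq:lower}
Z(\well)\ge\tfrac12Z_0\,\rme^{-C\delta^3N}.
\end{equation}
For small $\delta$, (\ref{eq:upper}) and (\ref{eq:lower}) give (\ref{eq:barrier}) with $c_1=c_0/2$.

So in the product model, failure for a given energy is negligible. For $c_2$ small enough, the event that $\cG$ holds and some member of the family fails still has exponentially small probability. By lemma~\ref{lem:cond}, this event has probability $o(1)$ in the true model. Since $\cG$ holds there whp, (\ref{eq:barrier}) follows.

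Finally, a convex combination $\hat x$ as in the theorem has $|\bra\hat x,e\ket|<\delta$. Since $\bra m,e\ket\to0$,
\begin{equation}\label{eq:pyth}
\|\hat x-\sigma^0\|^2=\|\hat x-m\|^2-2\bra\hat x-m,e\ket+\|e\|^2\ge\chi_k-2\bra\hat x,e\ket-o(1).
\end{equation}
For binary signalling,
\begin{equation}\label{eq:ovl}
\bra\hat x,\sigma^0\ket\le\frac1N\sum_i|m_i|+\bra\hat x,e\ket=\mathrm{Erf}\big(\sqrt{\gamma_{k-1}/2}\big)+\bra\hat x,e\ket+o(1).
\end{equation}
As $\chi_k>\chi$ and $\gamma_{k-1}<\gamma_-$, this proves (\ref{eq:perf}). \qed

\section{Order parameter flow and basins of attraction}

\subsection{Tempering and annealing over exponential times}

A step of an algorithm may change the state, the energy, or both. We call it \emph{local} if it changes each of $s$ and $g$ by at most $\delta^2$ in the norm $\|\cdot\|$. For the energy of \cite{HO} this allows a small change of $\beta$ and the simultaneous flipping of a small positive fraction of the spins. Whp every local step changes $\rho$ by at most $C\delta^2<\delta$. A run of local steps therefore cannot leave the wells without visiting a wall.

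Let $H^{(0)},\dots,H^{(n)}$ be admissible energies on a common state space, with common constants $L,R$, and let $Z^{(j)}$ be their partition functions. We take $V=\psi=0$ at level $0$. Equilibrium at that level is uniform on $\Omega$, which is the random initial state.

\begin{theorem}\label{th:dyn}
Assume (\ref{eq:stable}), and let $\delta$ be sufficiently small and $k\ge k_0$ as in theorem~\ref{th:barrier}. There is $c_3>0$ such that the following hold for $n\le\rme^{c_3N}$. In each case all steps are local, and the transition kernels may otherwise depend on the data in any way.
\begin{enumerate}
\item[(a)] A chain that preserves the Gibbs measure of an admissible energy, started from that measure conditioned on the well, whp stays in the well for $\rme^{c_3N}$ steps.
\item[(b)] (Simulated tempering \cite{MP}.) Let $a_j>0$ be weights with
\[
a_jZ^{(j)}(\well)\le\rme^{c_3N}a_0Z^{(0)}(\Omega)\qquad\mbox{for all }j,
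\]
for example the standard weights $a_j=1/Z^{(j)}(\Omega)$. Consider a chain on pairs $(j,\omega)$ that preserves $a_j\rme^{-H^{(j)}(\omega)}$, started at level $0$ from a uniform state. Whp it stays in the wells for $\rme^{c_3N}$ steps.
\item[(c)] (Annealing.) Let $\omega_0$ be uniform, and let $\omega_j$ be obtained from $\omega_{j-1}$ by a kernel that preserves the Gibbs measure of $H^{(j)}$. Let $\Xi_j=\sum_{i=1}^j(H^{(i)}-H^{(i-1)})(\omega_{i-1})$ be the work done. Whp, either every $\omega_j$ is in the well of $H^{(j)}$, or at the first $j$ for which it is not,
\[
\Xi_j\ge-\log\frac{Z^{(j)}(\well)}{Z^{(0)}(\Omega)}+c_3N .
\]
\end{enumerate}
Whp, until the first exit, all visited trial signals and their time averages obey (\ref{eq:perf}).
\end{theorem}

In (c) the first term on the right is the free energy difference between the initial ensemble and the current well. Escape thus requires an extensive excess of work over this difference.

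\begin{proof}
Take $c_3=\min(c_2/2,c_1\delta^2/4)$ and fix data for which theorem~\ref{th:barrier} holds at all levels. If a law is dominated by a multiple of an invariant measure, then it remains so after every step. In (a) the probability of being on the wall at a given step is therefore at most $Z(\wall)/Z(\well)$. A union bound over the steps proves (a).

At level $0$ we have $g=0$, and the uniform state is independent of $e$ given $\cF$. By Hoeffding's inequality and lemma~\ref{lem:cond}, it lies in the well whp. In (b), the law at every step is dominated by $a_j\rme^{-H^{(j)}(\omega)}/(a_0Z^{(0)}(\Omega))$. The probability of being on some wall at a given step is then at most $(n+1)\exp(c_3N-c_1\delta^2N)$. A union bound proves (b).

For (c) we use the identity of Jarzynski and Neal \cite{Jarzynski,Neal},
\[
\E\big[\rme^{-\Xi_j}\one\{\omega_j=\omega\}\big]=\rme^{-H^{(j)}(\omega)}/Z^{(0)}(\Omega),
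\]
which follows by induction on $j$ from the invariance of the kernels. By Markov's inequality, the probability that $\omega_j$ is on the wall while the work bound fails is at most $\rme^{c_3N}Z^{(j)}(\wall)/Z^{(j)}(\well)$. Summing over $j$ proves (c).
\end{proof}

The level at which the trap lies cannot be improved. For binary signalling, the energy $-\Lambda u^k\cdot\sigma$ is admissible and has independent spins, so it is trivial to sample. For $\Lambda=1$ its mean is $m$, whose error tends to $\chi$ as $k\to\infty$. For large $\Lambda$ and $k$ its samples have overlap arbitrarily close to $M_-$. When (\ref{eq:tanaka}) has a single solution, $\chi$ is the optimal mean square error \cite{Reeves,Barbier}, and the well is no obstacle.

\subsection{The Gibbs sampler from the RIS and CD states}

We now return to the sampler of \cite{HO}. Each spin $\sigma_i\in\{-1,1\}$ is redrawn at rate one with mean $\tanh(\beta h_i)$, where
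\[
h=h_A(\sigma)=A^T(y-A\sigma)+\mathrm{diag}(A^TA)\,\sigma .
\]
The RIS state is independent of the channel, and the CD state is $\mathrm{sgn}(A^Ty)$. Both may be taken $\cF_1$-measurable.

\begin{theorem}\label{th:gibbs}
Consider binary signalling, with any fixed $\alpha,\beta_s,\beta,T,\epsilon\in(0,\infty)$. Start the Gibbs sampler from an $\cF_j$-measurable state, for some fixed $j$. Let $\hat x\in[-1,1]^N$ be any function of its trajectory on $[0,T]$. Then whp
\[
\|\hat x-\sigma^0\|^2\ge\chi-\epsilon,\qquad\bra\hat x,\sigma^0\ket\le M_-+\epsilon .
\]
\end{theorem}

\begin{proof}
Take $\delta$ small and $k\ge j$ large. In this proof constants may depend on $\beta$. Condition the true model on the event $\cG$ as defined in section 3, and on the event of lemma~\ref{lem:cond}. Neither event needs (\ref{eq:stable}). Let $\mathbb Q$ be the joint law of the data and the trajectory. Let $\mathbb Q_0$ be the same law when the sampler uses the field $h_{A_0}$. Write $NI(t)$ for the relative entropy of $\mathbb Q$ with respect to $\mathbb Q_0$ up to time $t$.

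Let $v$ be a function of $\cF$, $\tilde W$ and the trajectory up to time $t$, with $\|v\|\le C$. The sampler with field $h_{A_0}$ makes no use of $e$. Lemma~\ref{lem:cond} and Hoeffding's inequality therefore give $\E_{\mathbb Q_0}\exp(cN\bra v,e\ket^2)\le\rme^{o(N)}$. The entropy inequality then yields
\begin{equation}\label{eq:ent}
\E_{\mathbb Q}\bra v,e\ket^2\le CI(t)+o(1).
\end{equation}

The matrix $A-A_0$ has rank at most one and bounded norm, so the diagonal terms of the two fields differ by $o(1)$ in norm. By (\ref{eq:G2}),
\[
\|h_A(\sigma)-h_{A_0}(\sigma)\|\le C\big(|\bra\sigma,e\ket|+|\bra W^T(y-A_0\sigma),e\ket|+\delta^3\big).
\]
The relative entropy between two spin updates with fields $h$ and $h'$ is at most $\beta^2(h-h')^2/2$. Summing over sites and using (\ref{eq:ent}), we find
\[
I(t)\le C\int_0^t\big(I(t')+\delta^6\big)\,\rmd t' .
\]
Gr\"onwall's inequality gives $I(T)\le\rme^{CT}\delta^6$. Now apply (\ref{eq:ent}) to $v=\hat x$, and use (\ref{eq:pyth}) and (\ref{eq:ovl}). The upper limit of the failure probability is at most $C\rme^{CT}\delta^6/\epsilon^2$. Since $\delta$ is arbitrary, the theorem follows.
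\end{proof}

\section{Conclusions}

For Gaussian spreading and positive noise, a stable poor solution leaves a free energy well in every admissible energy, up to the spinodal at which that solution disappears. The trap seen in \cite{HO} for one sampler thus cannot be removed by another temperature, smooth loss, penalty or coupling of finitely many replicas. The reason is that, near the poor solution, such energies feel the hidden part of the signal to leading order only through its covariance, and a Gaussian vector with that covariance cannot be found by any method.

Several questions remain. Our lower bound on the barrier decreases as $L$ and $R$ grow, so it does not cover zero temperature or a number of replicas that grows with $N$. The conditioning step uses Gaussian codes, whereas \cite{HO} takes binary ones. Finally, a sudden quench from the RIS or CD state starts with extensive excess free energy, and the interior of the well is expected to be glassy \cite{Antenucci}. Theorem~\ref{th:gibbs} shows that this excess does not lead to better performance in bounded time. We expect the same for exponentially long times, but have not proved it.

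\appendix

\section{Positivity of the matrix $K$}\label{app:K}

We prove lemma~\ref{lem:K}. The matrix $K$ is a relative of the Hessian of the TAP free energy, whose local convexity in linear models is studied in \cite{CFLM}. We use Gordon's inequality \cite{Gordon,TOH} in the following form. Let $\mathsf G,\xi,\xi'$ have independent standard Gaussian entries. Let $v$ and $r$ range over compact sets, let $v\mapsto v'$ be linear and let $\Psi$ be continuous. Then
\[
\Pr\Big(\min_v\max_r\,[r\cdot\mathsf Gv'+\Psi(v,r)]<t\Big)\le2\Pr\Big(\min_v\max_r\,[\,|v'|\,\xi'\cdot r+|r|\,\xi\cdot v'+\Psi(v,r)]\le t\Big).
\]
In this appendix, $\simeq$ and $\gtrsim$ allow errors that are uniform over $\|v\|=1$ and vanish in probability as $N\to\infty$ and then $k\to\infty$.

Condition on $\cF$ and $\zeta$. By (\ref{eq:B}) we have $Bv=P_G^\perp\tilde Av'$, where
\[
v'=v^\circ-(1-\theta_\zeta)\frac{\zeta^\circ\cdot v}{|\zeta^\circ|^2}\,\zeta^\circ,\qquad
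\|v'\|^2\simeq\|v^\circ\|^2-\frac{\bra\zeta,v\ket^2}{\Delta+\chi}.
\]
Also $\|Bv\|^2/\Delta\ge\max_r[2\bra r,\tilde Av'\ket-\Delta\|r\|^2]$, where $r$ ranges over a large ball in $G^\perp$. We apply Gordon's inequality and maximise over $r$. Note that $\|P_G^\perp\xi'\|\simeq\sqrt\alpha$. Also $\bra\xi,v'\ket\simeq\bra\xi,v\ket$, because $v-v'$ lies in a subspace of bounded dimension that is independent of $\xi$. It is therefore enough to bound from below, over $\|v\|=1$, the quantity
\[
J(v)=\bra v,D^{-1}v\ket-\gamma_-\|v^\circ\|^2+\frac1\Delta\big(\sqrt\alpha\,\|v'\|+\bra\xi,v\ket\big)_+^2 .
\]

For small $\epsilon>0$ let $D_\epsilon=(D^{-1}-\epsilon I)^{-1}$. With $\mathsf d=\eta'(U(\gamma_-),\gamma_-)$, define
\[
\hat\chi=\E\frac{\mathsf d}{1-\epsilon\mathsf d},\qquad\hat S=\E\frac{\mathsf d^2}{1-\epsilon\mathsf d},\qquad\hat\gamma=\frac{\alpha}{\Delta+\hat\chi}.
\]
The law of large numbers gives $\bra\xi,D_\epsilon\xi\ket\simeq\hat\chi$, $\bra\zeta,D_\epsilon\zeta\ket\simeq\hat S$ and $\bra\xi,D_\epsilon\zeta\ket\simeq0$. Use the inequality $\bra v,D_\epsilon^{-1}v\ket\ge2\bra v,f\ket-\bra f,D_\epsilon f\ket$ with $f=\xi\bra\xi,v\ket/\hat\chi+\zeta\bra\zeta,v\ket/\hat S$. This gives
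\[
\bra v,D^{-1}v\ket\gtrsim\epsilon+\frac{\bra\xi,v\ket^2}{\hat\chi}+\frac{\bra\zeta,v\ket^2}{\hat S}.
\]
For $a\ge0$ and real $b$ we have $(a+b)_+^2/\Delta+b^2/\hat\chi\ge a^2/(\Delta+\hat\chi)$. Since $\hat\gamma<\gamma_-$ and $\|v^\circ\|\le1$, it follows that
\[
J(v)\gtrsim\epsilon-(\gamma_--\hat\gamma)+\Big(\frac1{\hat S}-\frac{\hat\gamma}{\Delta+\chi}\Big)\bra\zeta,v\ket^2 .
\]
As $\epsilon\to0$, the coefficient of $\bra\zeta,v\ket^2$ tends to $1/S-\gamma_-^2/\alpha$, which is positive by (\ref{eq:stable}). Moreover $\hat\chi=\chi+\epsilon S+O(\epsilon^2)$, so
\[
\epsilon-(\gamma_--\hat\gamma)=\epsilon\,(1-\gamma_-^2S/\alpha)+O(\epsilon^2).
\]
Fix $\epsilon$ so small that both quantities are positive, and let $\kappa$ be half of the second. \qed

\section{States with large local fields}\label{app:fields}

We prove lemma~\ref{lem:fields}. On $\cG$ we have $\|v^l\|\le C$. So the sites with $|v^l_i|>\delta^{-4/5}$ number at most $\epsilon N$, where $\epsilon=C\delta^{8/5}$.

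Fix a set $Q$ of at most $\epsilon N$ sites. Let $H_Q$, $g_Q$ and $\pi_Q$ be defined like $H_0$, $g_0$ and $\pi_0$, with the columns of $\tilde W$ in $Q$ set to zero. By (\ref{eq:L4}) and the Cauchy--Schwarz inequality, the restriction of $P_X^\perp s^l=s^l-P_Xs^l$ to $Q$ has norm at most $C\epsilon^{1/4}$. Deleting the columns therefore changes $A_0s^l$ by at most $C\epsilon^{1/4}$ in norm. On $\cG$ we obtain, for all $\omega$,
\begin{equation}\label{eq:cav}
\|g_0-g_Q\|\le C\epsilon^{1/4},\qquad|H_0-H_Q|\le C\epsilon^{1/4}N,\qquad\pi_0\le\exp(C\epsilon^{1/4}N)\,\pi_Q .
\end{equation}

Condition on $\cF$ and on the columns outside $Q$, with the norm bounds that $\cG$ implies for them. This fixes $\pi_Q$ and $g_Q$. For each $\omega$, the variables $(\tilde W^Tg_Q^l)_i$ with $i\in Q$ are independent centred Gaussians of variance at most $C$. Hence
\[
\Pr\Big(\sum_{i\in Q}(\tilde W^Tg_Q^l)_i^2>tN\Big)\le2^{\epsilon N}\rme^{-ctN}.
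\]
There are at most $\exp(C\epsilon^{1/4}N)$ sets $Q$. Take $t$ to be a large multiple of $\epsilon^{1/4}$, sum over $Q$ and $l$, and use (\ref{eq:cav}). For a suitable constant $C$ this gives
\[
\E\Big[\one_\cG\ \pi_0\Big(\max_{Q,l}\frac1N\sum_{i\in Q}(v_i^l)^2>C\epsilon^{1/4}\Big)\ \Big|\ \cF\Big]\le\exp(-2\epsilon^{1/4}N)\le\rme^{-2\delta N}.
\]
By Markov's inequality, outside a negligible event the states in this display have $\pi_0$-probability at most $\rme^{-\delta N}$. For any other state and any $l$, take $Q=\{i:|v_i^l|>\delta^{-4/5}\}$. Then
\[
\frac1N\sum_{i\in Q}|v_i^l|\le\frac{\delta^{4/5}}N\sum_{i\in Q}(v_i^l)^2\le C\delta^{4/5}\epsilon^{1/4}\le C\delta^{6/5},
\]
so the state is not heavy. \qed

\end{document}
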